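# The Cost of Not Knowing the Demand Function for Cloud Brokers under Quantized Billing Cycles: a Tight Deterministic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud broker buys virtual machines (VMs) for whole billing cycles and resells them slot by slot. Saha and Pasumarthy let the broker regulate demand through its price and report a competitive ratio of 2, assuming that the price-demand function is known. We determine what it costs to remove this assumption. Our broker sees the demand at the nominal price, posts a price, and must serve the demand that remains. VMs are divisible and cost 1, and $p_M<1$ bounds their marginal revenue per slot. In the worst case over the other parameters, the optimal deterministic ratio is an explicit number $\rho(p_M)$, which tends to $3.146\ldots$ as $p_M\to0$ and to $4$ as $p_M\to1$. The algorithm that attains it never estimates the demand function. The matching lower bound holds even if all future nominal demand is known. Randomization does not restore the ratio 2 either: without prediction, its worst-case ratio is at least $5/(3-\ln2)>2.16$ for every $p_M$.

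## I. INTRODUCTION

### A. Overview

Under quantized billing, a VM is paid for over a whole cycle however briefly it is used. A broker that buys VMs to meet a short spike in demand therefore pays for idle machines afterwards. Saha and Pasumarthy [1] propose that the broker instead raise its price until the demand fits the VMs it holds. Giving up revenue then corresponds to renting skis, and acquiring a VM to buying them. For a cycle of $\tau$ slots and a prediction window $w<\tau$, they state the competitive ratio $1+\min(1,p_M(\tau-w))$, which equals 2 for $w=0$.

### B. Pricing without the Demand Function

Assumption 3 of [1] gives the broker the exact function that maps prices to demands. The authors observe that finding it would take a market survey, and they synthesize one for their simulations. We ask how much of their guarantee survives without it. We call an algorithm *blind* if it is not given this function.

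A blind broker can err in two ways. A high price may drive away every user, and a low price may attract more demand than is worth serving. One feature of the model in [1] limits the second error: revenue is largest at the nominal price. If that revenue is $R$, the price $R/q$ attracts demand at most $q$, whatever the demand function is. We show that a broker which prices by this bound alone is optimal among deterministic algorithms in the worst case.

### C. Existing literature and our contribution

The closest work besides [1] is that of Wang, Li and Liang [2]. They extend the Bahncard problem [3], [4] to many VMs. When a reserved VM has no usage fee, their optimal ratios are 2 (deterministic) and $e/(e-1)$ (randomized). In all these papers the algorithm knows the renting cost and chooses exactly how much to rent.

Pricing under an unknown demand curve has been studied through regret, with unlimited supply [5], with fixed supply [6], and with capacity sizing in queues [7]. Competitive posted prices are known for a given inventory or capacity [8], [9]. These models do not combine adversarial demand with capacity that is bought and then expires. We know of no earlier competitive bound for a blind broker.

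We make three contributions.

1. We find the optimal deterministic ratio $\rho(p_M)$ for every $p_M$. The upper bound holds for all parameter values. The lower bound is approached for long billing cycles and small minimum marginal revenue, and it allows unlimited prediction (Theorems 1 and 2).
2. Without prediction, linear demand functions of unknown and arbitrarily steep slope already force a deterministic ratio approaching $3.146\ldots$, for small nominal prices and long cycles (Theorem 3).
3. In the worst case over the other parameters, randomized algorithms without prediction have ratio above $2.16$ for every $p_M$. A second lower bound, which allows unlimited prediction, tends to $e$ as $p_M\to1$ (Theorems 4 and 5).

Several ideas come from earlier work. Buying in proportion to the rent already paid is the break-even principle of [10]. Lemma 2 is a fractional relative of Lemma 2 in [2]. Our averaging over thresholds resembles the rounding used for prize-collecting problems [11, Sec. 5.7]. The limits 4 and $e$ are the optimal ratios of online bidding [12], and Theorem 4 adapts the lower-bound argument for that problem. The randomized bounds use Yao's principle [13]. No proof below depends on the analysis in [1].

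## II. PROBLEM FORMULATION

### A. Motivating Example

Let a cycle have 12 slots, let a VM cost 1, and let the nominal price be $1/4$. Suppose that demand falls linearly with the price and vanishes at $1/4+\delta$, where $\delta>0$ is unknown. In slot $j$ the nominal demand is $4R_j$, so the nominal revenue is $R_j$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $R_j$ | 1 | 1 | 2 | 3 | 4 | 5 | 6 | 6 | 6 | 6 | 6 | 6 |
| Blind loss, at least | 4 | 5 | 10 | 16 | 23 | 31 | 40 | 46 | 52 | 58 | 64 | 70 |
| Offline loss, at most | 1 | 2 | 4 | 7 | 10 | 14 | 18 | 21 | 23 | 24 | 24 | 24 |

Consider a deterministic broker without prediction. If $\delta$ is small enough, every surcharge that it tries removes all the demand.

*Case 1 (the broker first posts the nominal price in slot $j$).* It has lost $R_1+\dots+R_{j-1}$ and now needs $4R_j$ VMs. Let the demand end here. An offline broker that knows $\delta$ can buy enough VMs for the fourth largest demand and fill them in the busier slots. Its loss is at most the sum of the four largest revenues so far. The table lists both losses.

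*Case 2 (it never posts the nominal price).* It loses 52, while the offline loss is at most 24.

The ratio is at least $13/6>2$ in every case.

### B. Quantitative Modeling

We use problem OP2 of [1]. Let $\gamma^*$ be the nominal price, $d_t^*$ the demand at that price in slot $t$, and $R_t=\gamma^*d_t^*$ the *nominal revenue*. A price $\gamma_t\ge\gamma^*$ produces the demand $d_t=f(d_t^*,\gamma_t)$ and the *demand loss* $\ell_t=R_t-\gamma_td_t$. Prices below $\gamma^*$ attract no extra demand and are never useful. The broker buys $v_t$ VMs in slot $t$, and the problem is

$$\min\ L=\sum_{t=1}^T(\ell_t+v_t)\qquad\text{subject to}\qquad\sum_{i=t-\tau+1}^{t}v_i\ge d_t\quad\text{for all }t .$$

As in OP2, the variables are nonnegative reals. Quantities with index $t\le0$ are zero, and $x^+=\max(x,0)$.

A blind algorithm knows $\tau$, $\gamma^*$ and the bounds $p_m,p_M$ introduced below. In slot $t$ it sees $d_t^*$, posts $\gamma_t$, observes $d_t$, and then chooses $v_t$. It is *fully online* if it sees no future $d^*_i$.

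It is *$\sigma$-competitive* if $L\le\sigma L_{OPT}$ for every demand sequence and every admissible $f$. Here $L_{OPT}$ is the optimal loss when both are known. For a randomized algorithm we use the expected loss on an input fixed in advance.

### C. Properties and Assumptions

Let $1/\tau<p_m\le p_M<1$. A demand function is *admissible* if it has the following properties, taken from [1].

**P1.** $f(d^*,\gamma)$ is nonnegative and nondecreasing in $d^*$, and $f(d^*,\gamma^*)=d^*$.

**P2.** It is continuous and nonincreasing in $\gamma$, and strictly decreasing while positive.

**P3.** If prices $\gamma'\le\gamma$ produce demands $d'$ and $d$ for the same $d^*$, then
$$p_m(d'-d)\le\gamma'd'-\gamma d\le p_M(d'-d).$$

P3 is the integrated form of Assumption 4 in [1]. It implies that revenue does not increase with the price, so $0\le\ell_t\le R_t$. From now on we write $p=p_M$.

## III. ONLINE OPTIMIZATION PROBLEM

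### A. The Optimal Ratio

Write $1/p=k+\varphi$ with $k$ an integer and $0\le\varphi<1$. Define

$$\beta_p(c)=\frac{1-\varphi}{(1+cp)^{k}}+\frac{\varphi}{(1+cp)^{k+1}},\qquad Q_p(c)=\frac{1+c}{1-\beta_p(c)},\qquad\rho(p)=\min_{c>0}Q_p(c).$$

The minimum exists because $Q_p(c)\to\infty$ as $c\to0$ and as $c\to\infty$. Also let

$$\rho_0=\min_{c>0}\frac{1+c}{1-e^{-c}}=3.146\ldots,$$

which is the larger root of $x=2+\ln x$.

**Proposition 1:** For $0<p<1$ we have $\rho_0<\rho(p)\le Q_p(1)\le4$. Moreover $\rho(p)\to\rho_0$ as $p\to0$, and $\rho(p)\to4$ as $p\to1$.

**Proof:** By convexity, $\beta_p(c)\ge(1+cp)^{-1/p}>e^{-c}$. For fixed $c$, $\beta_p(c)\to e^{-c}$ as $p\to0$. This proves both claims about $\rho_0$.

Next, $\beta_p(1)=(k+1)p/(1+p)^{k+1}\le1/2$, because
$$(1+p)^{k+1}\ge(1+p)(1+kp)=2(k+1)p+(1-p)(1-kp).$$
Finally, for $p>1/2$,
$$Q_p(c)=\frac{(1+c)(1+cp)^2}{c(1+cp^2)}\ge\frac{(1+c)(1+cp)}{c}\ge(1+\sqrt p)^2 .\qquad\blacksquare$$

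### B. Online Algorithm

> **Algorithm 1: blind broker with parameter $c>0$**
>
> In each slot $t$ with $d_t^*>0$:
>
> 1. Let $z_t=\sum_{i=t-\tau+1}^{t-1}v_i$ be the number of VMs still active.
> 2. Set $q_t=\min\left(d_t^*,\ \dfrac{\tau z_t+c\,d_t^*}{\tau+c}\right)$ and post $\gamma_t=R_t/q_t$.
> 3. Observe $d_t$ and buy $v_t=c\,\ell_t$ VMs.
>
> If $d_t^*=0$, post $\gamma^*$ and buy nothing.

The algorithm always serves its demand. Since $\gamma_td_t\le R_t$, we have $d_t\le q_t$. If $z_t\ge d_t^*$, then $\gamma_t=\gamma^*$, $\ell_t=0$, and the active VMs suffice. Otherwise $z_t<q_t<d_t^*$, and P3 gives
$$d_t\le q_t=z_t+\frac c\tau(d_t^*-q_t)\le z_t+c\,p_m(d_t^*-d_t)\le z_t+v_t .$$

**Theorem 1:** Algorithm 1 is $Q_p(c)$-competitive. This holds even if a different admissible function applies in every slot.

**Proof:** See Appendix A.

**Corollary 1:** With the best $c$, Algorithm 1 is $\rho(p)$-competitive. With $c=1$ it is 4-competitive and uses neither $p_m$ nor $p_M$.

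**Proof:** Combine Theorem 1 with Proposition 1. $\blacksquare$

*Remark:* A broker that knows $f$ can choose its price in Step 2 so as to sell exactly $q_t$. With $c=1$ it is then 2-competitive, as we check at the end of Appendix A. The increase from 2 to $\rho(p)$ therefore comes from having to find the price.

### C. Lower Bounds

**Theorem 2:** Fix $0<\gamma^*<p<1$ and $\sigma<\rho(p)$. There are $\eta>0$ and a single demand sequence with the following property. If $1/\tau<p_m\le\eta$, no deterministic blind algorithm is $\sigma$-competitive on this sequence, even if it knows the whole sequence in advance.

**Proof:** See Appendix C.

Thus $\rho(p)$ is exactly the optimal deterministic ratio in the worst case over $p_m$ and $\tau$, for every prediction window. The functions used in Theorem 2 change shape as $d^*$ grows. The next theorem uses the form $f=d^*h(\gamma)$ of the simulations in [1].

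**Theorem 3:** For every $\sigma<\rho_0$ there is $\eta>0$ with the following property. If $\gamma^*\le\eta$, $\gamma^*\tau\ge1/\eta$ and $p_m<\gamma^*<p$, no deterministic fully online blind algorithm is $\sigma$-competitive. This holds even if it knows that, for some $\delta>0$,
$$f(d^*,\gamma)=d^*\left(1-\frac{\gamma-\gamma^*}{\delta}\right)^+ .\tag{1}$$

**Proof:** See Appendix D.

By Corollary 1, the constant $\rho_0$ in Theorem 3 cannot be increased, since $p$ may be arbitrarily small.

For randomized algorithms, let $\kappa(p)=\min_{a>1}(a-1+p)/\ln a$. Since $pa\le a-1+p\le a$, we have $pe\le\kappa(p)\le e$.

**Theorem 4:** Theorem 2 holds for randomized blind algorithms with $\kappa(p)$ in place of $\rho(p)$.

**Theorem 5:** Fix $0<p<1$ and $\sigma<5/(3-\ln2)$. There is $\eta>0$ with the following property. If $\gamma^*\le\eta$ and $1/\tau<p_m\le\eta\gamma^*$, no randomized fully online blind algorithm is $\sigma$-competitive, even for functions of the form $d^*h(\gamma)$.

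**Proof:** Both theorems are proved in Appendix E.

## IV. NUMERICAL RESULTS

The table evaluates the formulas above; no simulation is involved. The ratios are for fully online blind algorithms, in the worst case over $\gamma^*$, $p_m$ and $\tau$. The simulations in [1] use $p_M=0.8$.

| $p_M$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.8 | $\to1$ |
|---|---|---|---|---|---|---|
| Best $c$ | 1.15 | 1.13 | 1.10 | 1.06 | 1.00 | 1 |
| Optimal deterministic ratio | 3.146 | 3.241 | 3.378 | 3.596 | 3.951 | 4 |
| Randomized lower bound | 2.167 | 2.167 | 2.167 | 2.167 | 2.510 | $e$ |

## V. DISCUSSION AND EXTENSIONS

A broker can do without the demand function and keep a constant competitive ratio, but it cannot keep the ratio 2. Predicting the workload does not lower the deterministic worst case.

Theorem 1 also covers the random demand mentioned in Assumption 3 of [1], provided every realized demand curve is admissible. The guarantee then holds for each realization.

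The results have three limits.

1. The lower bounds are limiting statements. We do not determine the exact ratio for fixed $\tau$ and $p_m$. The hard inputs fit in one cycle, so they do not exclude useful learning on long, bounded workloads.
2. Theorems 3–5 use very steep demand curves. A known bound on the slope may permit better ratios.
3. We have no matching upper bounds for randomized algorithms. Their optimal ratio remains open, as does the deterministic ratio for functions $d^*h(\gamma)$ at a fixed $p_M$.

## APPENDIX

### A. Proof of Theorem 1

Fix any feasible solution, with demand losses $\ell'_t$, purchases $v'_t$, and $y_t=\sum_{i=t-\tau+1}^tv'_i$ active VMs. Put $D=\sum\ell_t$, $D'=\sum\ell'_t$ and $V'=\sum v'_t$. The first lemma bounds the advantage of this solution in one slot. The second accounts for the expiry of VMs.

**Lemma 1:** If $\ell_t>0$ and $\mu_t=\max(q_t,\ell_t/p)$, then $\ell_t-\ell'_t\le\ell_t\min(1,y_t/\mu_t)$.

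**Proof:** If the other solution's price is at least $\gamma_t$, then $\ell'_t\ge\ell_t$ and we are done. So assume it is lower. We prove three bounds, whose minimum is the claim.

First, $\ell_t-\ell'_t\le\ell_t$. Second, the other solution sells at most $y_t$, so P3 gives $\ell_t-\ell'_t\le py_t$. Third, $\ell_t-\ell'_t\le\ell_ty_t/q_t$. For $y_t\ge q_t$ this follows from the first bound. For $y_t<q_t$ it follows from
$$\ell'_t\ge R_t-\gamma_ty_t=R_t(1-y_t/q_t)\ge\ell_t(1-y_t/q_t).\qquad\blacksquare$$

**Lemma 2:** For every $\lambda>0$, we have $\sum_t\min\big(v_t,(\lambda y_t-z_t)^+\big)\le\lambda V'$.

**Proof:** Call the summand $e_t$. We show by induction that $\sum_{t\le n}e_t\le\lambda\sum_{t\le n}v'_t$. This is trivial for $n\le0$. If $e_n=0$, it follows from the claim for $n-1$. Otherwise
$$\sum_{t=n-\tau+1}^ne_t\le z_n+(\lambda y_n-z_n)=\lambda\sum_{t=n-\tau+1}^nv'_t ,$$
and we add the claim for $n-\tau$. $\blacksquare$

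Let $a=1+cp$. For $s\ge0$ and an integer $n\ge1$,
$$\min(1,s)\le a^{-n}+\sum_{j=1}^na^{-j}\min\big(cp,(a^js-1)^+\big),\tag{2}$$
because the $j$th summand is the length of $[0,s]\cap[a^{-j},a^{1-j}]$.

Consider a slot with $\ell_t>0$ and take $s=y_t/\mu_t$. We have $\mu_t\ge q_t>z_t$ and $\ell_t\le p\mu_t$. Hence
$$\ell_t\min\big(cp,(a^js-1)^+\big)=p\min\Big(v_t,\frac{\ell_t}{p\mu_t}(a^jy_t-\mu_t)^+\Big)\le p\min\big(v_t,(a^jy_t-z_t)^+\big).$$
Lemma 1 and (2) now give
$$\ell_t-\ell'_t\le a^{-n}\ell_t+p\sum_{j=1}^na^{-j}\min\big(v_t,(a^jy_t-z_t)^+\big).$$
This also holds when $\ell_t=0$. Summing over $t$ and applying Lemma 2 with $\lambda=a^j$ yields
$$(1-a^{-n})D\le D'+pnV' .$$
Average the cases $n=k$ and $n=k+1$ with weights $1-\varphi$ and $\varphi$. Since $p(k+\varphi)=1$, we obtain $(1-\beta_p(c))D\le D'+V'$. The algorithm's loss is $(1+c)D$, which gives the ratio $Q_p(c)$. The demand function was used only within single slots, so it may change between them. This proves Theorem 1. $\blacksquare$

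For the remark after Corollary 1, suppose that $d_t=q_t$ and $c=1$. Then P3 gives $\ell_t-\ell'_t\le\min(v_t,(y_t-z_t)^+)$. Lemma 2 with $\lambda=1$ shows that $L=2D\le2(D'+V')$.

### B. A Family of Demand Functions

Assume $p_m<\gamma^*<p$ and put $\varepsilon=p_m/\gamma^*$. A *profile* is a continuous nonincreasing function $\chi:[\gamma^*,\infty)\to[0,1]$ that has $\chi(\gamma^*)=1$ and is constant on $[p,\infty)$. Define
$$h_\chi(\gamma)=\chi(\gamma)\,\frac{\gamma^*-p_m}{\gamma-p_m}.$$
For $\chi\equiv1$ we write $h_1$. This is a perturbation of the equal-revenue curve familiar from auction theory.

**Lemma 3:** The function $d^*h_\chi(\gamma)$ is admissible. In a slot with nominal revenue $R$, its revenue at price $\gamma$ lies between $(1-\varepsilon)\chi(\gamma)R$ and $\chi(\gamma)R$.

**Proof:** P1 and P2 are clear. The identity $\gamma h_\chi=(\gamma^*-p_m)\chi+p_mh_\chi$ gives the left inequality of P3, with equality when both prices are at least $p$. When both are at most $p$, we have $\gamma'd'-\gamma d\le\gamma(d'-d)\le p(d'-d)$. Splitting the price interval at $p$ proves the right inequality in general. Finally, the revenue is $(1-\varepsilon)\chi(\gamma)R\cdot\gamma/(\gamma-p_m)$, and the last factor lies in $[1,1/(1-\varepsilon)]$. $\blacksquare$

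For $\gamma^*<\theta^-<\theta^+\le p$, a *cliff* on $[\theta^-,\theta^+]$ is a profile equal to 1 up to $\theta^-$ and to 0 from $\theta^+$ on. It can be chosen smooth. Given a cliff $\chi$, a strictly increasing positive demand sequence and $0\le J\le T$, define
$$f_J(d^*,\gamma)=\begin{cases}d^*h_\chi(\gamma),&d^*\le d_J^*,\\ d^*h_1(\gamma),&d^*>d_J^*.\end{cases}$$
This function is admissible because $h_\chi\le h_1$. The cliff is present exactly in the slots $t\le J$. Put
$$S_t=\sum_{i\le t}R_i,\qquad O_J=\min_{y\ge0}\Big[y+\sum_{t\le J}(R_t-py)^+\Big].$$

**Lemma 4:** If $T\le\tau$, then under $f_J$ we have $L_{OPT}\le(p/\theta^-)\,O_J+\varepsilon S_T$.

**Proof:** For $y>0$, buy $y'=py/\theta^-$ VMs in the first slot. In slot $t$, post the price whose demand is $\min(y',d_t^*)$, which exists by continuity. If $t>J$ or this price is at most $\theta^-$, the demand loss is at most $\varepsilon R_t$. Otherwise the demand is $y'$ and the revenue is at least $\theta^-y'=py$. The total loss is therefore at most $y'+\sum_{t\le J}(R_t-py)^++\varepsilon S_T$. Take the infimum over $y$. $\blacksquare$

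### C. Proof of Theorem 2

We use $S_t=t^m$, that is, $R_t=t^m-(t-1)^m$. For $m\ge2$ this sequence is strictly increasing. Its relative growth rate falls slowly to zero. The next lemma shows that no slot is then a safe time to lower the price, and that never lowering it is also costly.

**Lemma 5:** For $0<\sigma<\rho(p)$ there are $m\ge2$ and $T$ such that
$$S_J+R_{J+1}/p>\sigma O_J\quad\text{for all }J\ge0,\qquad S_T>\sigma O_T.\tag{3}$$

**Proof:** Taking $y=0$ gives $O_J\le S_J$. For $J>k$, taking $y=R_{J-k}/p=(k+\varphi)R_{J-k}$ gives
$$O_J\le S_J-(1-\varphi)S_{J-k}-\varphi S_{J-k-1}.\tag{4}$$
For fixed $m$ it follows that $O_T/S_T\to0$. So the second inequality in (3) holds for large $T$.

The first inequality is clear for $J=0$. Suppose that for every $m\ge2$ it fails at some $J=J(m)\ge1$. Since $R_{J+1}\ge mS_J/J$ and $O_J\le S_J$, failure implies $m/J\le\sigma p$. Thus $J\to\infty$, and along a subsequence $m/J$ tends to a finite $s\ge0$. Then $S_{J+i}/S_J\to e^{is}$ for each fixed integer $i$.

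Put $c=(e^s-1)/p$. Divide the failed inequality by $S_J$, apply (4), and pass to the limit:
$$1+c\le\sigma\,(1-\beta_p(c)).$$
For $c=0$ the right side is zero, which is impossible. For $c>0$ we get $Q_p(c)\le\sigma<\rho(p)$, again a contradiction. $\blacksquare$

Fix this sequence and a cliff with $\theta^+=p$. Run the algorithm under $f_T$. If all its prices are at least $p$, it earns nothing and $L\ge S_T$.

Otherwise let $J+1$ be the first slot with a price below $p$. Under $f_J$ the algorithm sees the same zero demands in the first $J$ slots, so it posts the same price in slot $J+1$. By Lemma 3, the demand there is at least $(1-\varepsilon)R_{J+1}/p$. Hence, under $f_J$,
$$L\ge S_J+(1-\varepsilon)R_{J+1}/p .$$

Only finitely many of the strict inequalities (3) are involved. Choose $\theta^-$ close enough to $p$ and $\eta\le1/T$ small enough. Then $\tau>T$, and Lemma 4 gives $L>\sigma L_{OPT}$ in every case. $\blacksquare$

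### D. Proof of Theorem 3

Under (1), the marginal revenue lies in $[\gamma^*-\delta,\gamma^*+\delta]$. The function is therefore admissible for all small $\delta$.

Let $G(s)=1-\big((1-s/m)^+\big)^m$. This function is concave, with $G(0)=0$ and $G(s)\le\min(1,s)$. Hence $(1+s)/G(s)\ge4$ for positive $s$ outside $[1/3,3]$. On that interval $G(s)\to1-e^{-s}$ uniformly as $m\to\infty$. We can thus fix $m\ge2$ such that
$$\sigma':=\inf_{s>0}\frac{1+s}{G(s)}>\sigma .$$

Put $u=1/\gamma^*$ and $n=\lceil u\rceil$, and assume $\eta<1/4$. Present the sequence with $S_t=t^m$ for up to $\tau$ slots, reporting zero demand while the price exceeds $\gamma^*$. If the algorithm posts $\gamma^*$ in some slot $j$, report the full demand and set all later nominal demands to zero. These reports agree with (1) when $\delta$ is smaller than each of the finitely many surcharges posted.

An offline broker with $y$ VMs loses at most $(R_t-\gamma^*y)^+$ in slot $t$. If the demand ends at slot $j$, the choice $y=uR_{j-n}$ gives
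$$L_{OPT}\le S_j-S_{j-n}=S_j\,G(nm/j).$$

*Case 1 (the nominal price is never posted).* Here $L\ge S_\tau$, while $L_{OPT}\le S_\tau nm/\tau\le2m\eta S_\tau$.

*Case 2 (it is posted in slot $j\le u/4$).* Here $L\ge uR_j\ge uS_j/j\ge4S_j$, while $L_{OPT}\le S_j$.

*Case 3 (it is posted in slot $j>u/4$).* Let $s=um/j$. Since $R_j\ge mS_{j-1}/j$,
$$L\ge S_{j-1}+uR_j\ge(1+s)(1-4/u)^mS_j .$$
By concavity, $L_{OPT}\le(n/u)G(s)S_j$. The ratio is at least $\sigma'(1-4\eta)^m/(1+\eta)$.

For small $\eta$ the ratio exceeds $\sigma$ in all three cases. $\blacksquare$

### E. Proofs of Theorems 4 and 5

It suffices to give a finite distribution on inputs under which every deterministic algorithm has $\mathbb E L>\sigma\,\mathbb E L_{OPT}$.

To *hide a cliff* in an interval, cut the interval into $K$ equal parts. Let $\chi$ be a cliff on a uniformly random part $[\theta^-,\theta^+]$. A run is *clean* if none of its prices lies in $(\theta^-,\theta^+)$.

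**Lemma 6:** Fix a deterministic algorithm, a demand sequence of length $T$ and a profile $\omega$. The run under $d^*h_{\omega\chi}$ is clean with probability at least $1-2^T/K$.

**Proof:** Until a price falls in $(\theta^-,\theta^+)$, each observed demand is either $0$ or $d_t^*h_\omega(\gamma_t)$. Such histories lead to fewer than $2^T$ prices, and this set of prices does not depend on $\chi$. Each of them is interior to at most one part. $\blacksquare$

**Proof of Theorem 4.** Number the slots $M,\dots,N$, where $M>1/p$, and let $R_t=t$ and $\Lambda=\ln(N/M)$. Hide a cliff in $[(1-\xi)p,p]$ for a small $\xi>0$. Independently draw $J\in\{M,\dots,N\}$ with $\Pr[J\ge t]=M/t$, and use $f_J$. We have $O_J\le J/p$ and $\mathbb EJ\le M(1+\Lambda)$. For $\tau\ge N$, Lemma 4 gives
$$\mathbb EL_{OPT}\le\frac{M(1+\Lambda)}{(1-\xi)p}+\varepsilon N^2.\tag{5}$$

Fix an algorithm and a cliff for which the run under $f_N$ is clean. Let $t_1<\dots<t_n$ be the slots of this run with price at least $\theta^+$, which we call *refusals*. Put $t_0=M$ and $t_{n+1}=N+1$.

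Suppose that exactly $i$ refusals occur in slots up to $J$. The runs under $f_J$ and $f_N$ agree before slot $t_{i+1}$, because the two functions coincide at prices up to $\theta^-$. The demand loss under $f_J$ is therefore at least $t_1+\dots+t_i$.

The purchases are at least $(1-\varepsilon)(t_{i+1}-i-M)/p$. Indeed, if every slot before $t_{i+1}$ is a refusal, this quantity is zero. Otherwise one of these slots has price at most $\theta^-$ and index at least $t_{i+1}-i-1$, and Lemma 3 applies. Together these bounds give
$$\frac{pL}{1-\varepsilon}\ge t_1-M+\sum_{l\ge1:\ t_l\le J}(pt_l+t_{l+1}-t_l-1).$$
Put $p'=p-1/M$ and take the expectation over $J$:
$$\frac{p\,\mathbb E_JL}{(1-\varepsilon)M}\ge\sum_{l=0}^n\Big(p'+\frac{t_{l+1}}{t_l}-1\Big)-p'\ge\kappa(p')\sum_{l=0}^n\ln\frac{t_{l+1}}{t_l}-1\ge\kappa(p')\Lambda-1 .$$

Note that $\kappa(p')\ge(p'/p)\kappa(p)$. Choose $M$, then $N$, then $K$ large, and finally $\xi$ and $\eta$ small. Lemma 6 and (5) give $\mathbb EL>\sigma\,\mathbb EL_{OPT}$. $\blacksquare$

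**Proof of Theorem 5.** Choose a large integer $I$ with $\zeta=2^{1/I}-1\le p$, and a small $\psi\in(0,1/2)$. Put
$$R=1/\psi,\qquad C=2R/\zeta,\qquad\nu=(1-\varepsilon)(1-\psi).$$
Take integers $N>M>C$ and let $\Lambda=\ln(N/M)$. Let $\eta$ be so small that $\gamma^*\le R/(3N+1)$, $3N\varepsilon R\le1$ and $\tau\ge3N+I$.

Hide a cliff $\chi$ in $[(1-\psi)\zeta,\zeta]$, so that $\theta^-\ge R/C$. For $M\le b\le3N$, let $\omega_b$ be a profile equal to 1 up to the price $R/(b+1)$ and to $1-\psi$ from $R/b$ on. For each integer $n\in[M,N]$ we use two inputs, each with probability proportional to $1/n^2$.

- The *short* input has profile $\omega_{3N}\chi$ and $n$ slots of nominal revenue $R$.
- The *long* input has profile $\omega_n\chi$ and $3N$ slots of nominal revenue $R$. These are followed by $I$ final slots with nominal revenues $\zeta n(1+\zeta)^i$ for $i=1,\dots,I$, which sum to $(1+\zeta)n$.

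Pad all inputs to the same length with zero demand. By Lemma 3, a price $\gamma\le\theta^-$ in slot $t$ brings revenue at least $\nu R_t$, and so demand at least $\nu R_t/\gamma$.

*Offline loss.* On the short input, buy $C$ VMs and post $R/C$. The loss is at most $C+n+1$.

On the long input, buy $n+1$ VMs and post $R/(n+1)$ in the first $3N$ slots, which loses at most 1 in revenue. In each final slot sell $\min(n+1,d_t^*)$. Whether or not the price exceeds $\theta^-$, this earns at least $\nu\zeta n$. Since $I\zeta\ge\ln2$, the loss is at most $n(2+\zeta-\nu\ln2)+2$.

The offline losses, weighted by $1/n^2$, therefore sum to at most
$$(3+\zeta-\nu\ln2)\Lambda+O(1).\tag{6}$$
Here and below the constant in $O(1)$ is absolute, because $C<M$.

*Online loss.* Fix an algorithm and a cliff for which all long runs are clean. As a reference, run the algorithm on $3N$ slots of nominal revenue $R$ with profile $\omega_{3N}\chi$. In this run put
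$$x_t=\max_{i\le t}R/\gamma_i,\qquad W_n=\#\{t\le3N:x_t\le n\}.$$

The short run agrees with the reference run for $n$ slots. If $x_n\le3N$, each slot loses at least $\psi R=1$, and the purchases are at least $\nu(x_n-C)$. If $x_n>3N$, the purchases are at least $3\nu N$. In both cases
$$L\ge\nu\big(n+\min(x_n,N)-C\big).\tag{7}$$

The long run agrees with the reference run as long as the prices are at least $R/n$. So it loses at least $W_n$ in its first $W_n$ slots. If $W_n<3N$, its next price is below $R/n$ and requires at least $\nu n$ VMs.

In that case, let $i$ index the last final slot with price at most $\theta^-$, taking $i=0$ if there is none. The purchases are at least $\nu n(1+\zeta)^i$. The later final slots earn nothing, because the run is clean, and they lose at least $2n-n(1+\zeta)^i$. Hence
$$L\ge\nu\big(2n+\min(W_n,N)\big).\tag{8}$$
This bound also holds when $W_n=3N$.

Now consider pairs of integers $(t,n)\in[M,N]^2$. For fixed $t$, at most $\min(x_t,N)$ of them have $x_t>n$. For fixed $n$, at most $\min(W_n,N)$ have $x_t\le n$. Every pair is of one of these two kinds, so
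$$\sum_{t=M}^N\frac{\min(x_t,N)}{t^2}+\sum_{n=M}^N\frac{\min(W_n,N)}{n^2}\ge\sum_{t,n}\frac1{\max(t,n)^2}=\sum_{n=M}^N\frac{2(n-M)+1}{n^2}\ge2\Lambda-O(1).$$

By (7) and (8), the weighted online losses sum to at least $\nu(5\Lambda-O(1))$. By Lemma 6 and a union bound, all long runs are clean with probability tending to 1 as $K\to\infty$. Choose $\zeta$ and $\psi$ small, then $N/M$ and $K$ large, and finally $\eta$ small. Comparison with (6) gives a ratio of expected losses greater than $\sigma$. $\blacksquare$
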